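# A Tight Lower Bound for Unified Algebraic Decoding of High-Rate Generalized Reed-Solomon Codes with Linear-Size Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Han, Pei and Chen decode all $(n,k)$ generalized Reed-Solomon (GRS) codes over $GF(2^m)$, $n>2^{m-1}$, with $O(n\log(n-k)+(n-k)\log^2(n-k))$ field operations. We prove a lower bound for *unified* decoders. Such a decoder is a single algebraic computation tree that receives the code as a key of field elements and has no free key-dependent addressing. If the key has $O(n)$ elements, precomputed in any way, and $k$ and $n-k$ exceed a constant, then $\Omega(n\log\min\{k,n-k\})$ multiplications, divisions and zero tests are needed. This holds even when all fixed linear maps are free, and it is tight for $k\ge n/2$. For $n-k\le n/m$, we also obtain a tradeoff for longer keys, and bounds for binary alternant codes whose multipliers are given without preprocessing. The decoder is required to be correct only over $GF(2^m)$ itself. The main tool is a degree bound for the large Fourier coefficients of a computation tree.

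**Index Terms:** generalized Reed-Solomon codes, alternant codes, decoding complexity, lower bounds, exponential sums.

## I. Introduction

GRS codes and their subfield subcodes are used in storage, communication and code-based cryptography, and the cost of decoding them has been reduced many times. Using the Lin-Chung-Han FFT [2], Tang, Han, Pei and Chen [1] reached
$$O\big(n\log(n-k)+(n-k)\log^2(n-k)\big)$$
field operations for $2^{m-1}<n\le 2^m$. They call their algorithm unified because it works for every support and every vector of multipliers. The first term dominates when $n-k\le n/\log n$, and this paper asks whether a unified decoder can avoid it.

We model such a decoder as one program, made of field operations and zero tests, whose inputs are the received word and a precomputed key. The program cannot use the key as a free memory address. This restriction is natural for fixed hardware and for implementations that must hide the support [3]. It also matters here, because [1] permutes the received word according to the support and does not charge for that step. Our bounds do not apply to a decoder wired for a single code.

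The classical tool for this kind of question is Strassen's degree bound [4], which has a version over finite fields [5]. Applied directly, it sees only the symbols that are corrected, and it gives a factor $n-k$ where we want $n$. Over infinite fields, the Baur-Strassen theorem [6] overcomes a shortage of outputs by differentiating the program. That step needs an identity of rational functions. A decoder over $GF(2^m)$ need not satisfy one: $m$ squarings compute the identity function with derivative zero. Ben-Or's bounds for decision problems in positive characteristic [7] likewise concern programs that are correct over the algebraic closure.

Shoup and Smolensky [8] allow arbitrary precomputation on the evaluation points, for programs of limited depth over large fields. Recent work places the linear-circuit complexity of Fourier transforms and Kronecker powers near $N\sqrt{\log N}$; see [10], [11] and the preprints cited there. Those results concern fixed linear maps, which are free in our model.

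We replace the derivative by the Fourier transform. A decoder gives a test for codewords, and such a test has large Fourier coefficients at many dual codewords. We show that the large coefficients of a short program lie on a variety of small dimension and degree. As the support varies, the dual codewords cannot stay on such a variety.

Our contributions, all for $2^{m-1}<n\le2^m$, are as follows.

1. With a key of $O(n)$ elements and $k,n-k$ above a constant, a unified GRS decoder has cost $\Omega(n\log\min\{k,n-k\})$ (Theorem 3). For $k\ge n/2$ the optimal cost is $\Theta(n\log(n-k))$. For $n^{\Omega(1)}\le n-k\le n/\log n$, the algorithm of [1] is optimal among these decoders up to a constant factor.
2. For $n-k\le n/m$, cost $s$ and key length $a$ satisfy $(s+n)(a+n)=\Omega(n^2\log(n-k))$ (Theorem 2).
3. In the same range, similar bounds hold for binary alternant codes, provided that only the support is preprocessed, into $O(n)$ elements (Theorem 4).

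We know of no earlier superlinear bound for high-rate decoding over these fields in this model.

The fact that large exponential sums are confined to subvarieties is due to Katz and Laumon [12] and to Fouvry and Katz [13]. Measuring a characteristic cycle by linear sections is the method of quantitative sheaf theory [14]. Theorem 1 adapts these ideas to obtain a degree that is singly exponential in the length of a program. Treating precomputed constants as free parameters follows [8] and Raz [9].

Section II fixes the model. Section III proves the degree bound. Sections IV and V treat GRS codes and binary alternant codes, and Section VI lists open issues.

## II. Preliminary

Throughout, $q=2^m$, $F=GF(q)$, $r=n-k$ and $t=\lfloor r/2\rfloor$. Logarithms are to base 2.

### A. Generalized Reed-Solomon Codes and Alternant Codes

A *support* is a sequence $\mathcal L=(\alpha_0,\dots,\alpha_{n-1})$ of distinct elements of $F$. For $\mathbf w\in(F^*)^n$, the code $GRS_k(\mathcal L,\mathbf w)$ consists of the words $(w_if(\alpha_i))_i$ with $\deg f<k$. It is also defined by the checks
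$$\sum_i c_iy_i\alpha_i^j=0,\qquad 0\le j<r,$$
where $y_i^{-1}=w_i\prod_{j\ne i}(\alpha_i-\alpha_j)$. Its binary words form the alternant code $\mathcal A_k(\mathcal L,\mathbf y)$.

We write $C_{\mathcal L}$ for the GRS code with $\mathbf y=\mathbf 1$. Its dual consists of the words $u(\mathcal L)=(u(\alpha_i))_i$ with $\deg u<r$.

### B. Unified Decoders

In a *computation tree* over $F$, a *form* is any affine-linear combination, with fixed coefficients in $F$, of the inputs and the earlier results on the path. An internal node multiplies two forms, divides two forms, or branches according to whether a form is zero. A leaf returns a list of forms or a label such as "accept" or "failure".

The *cost* is the largest number of internal nodes on a path. Additions, multiplications by fixed constants and FFTs are therefore free. We require each division to follow a test that found its divisor nonzero. Inserting these tests at most doubles the cost.

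A *unified decoder with key length $a$* is one tree with inputs $(\mathbf z,\mathbf v)\in F^a\times F^n$ and the following property. For every $(n,k)$ GRS code over $F$ there is a key $\mathbf z$ with which the tree returns $\mathbf c$ whenever $\mathbf v$ is within distance $t$ of a codeword $\mathbf c$. Nothing is assumed about how the key is found or about other inputs.

Consider a path in a tree of cost $s$, and a set $J$ of its tests that includes all those where the path takes the nonzero branch. Run the instructions of this path on inputs over $\bar F$. The inputs for which all forms tested in $J$ are nonzero make up a *path domain*.

**Lemma 1.** A path domain $U$ is an affine open set. After at most $s$ coordinates are adjoined, it is a closed set defined by at most $s$ equations of degree at most 2. The indicator function of the accepted inputs is a sum of at most $4^s$ terms $\pm1_U$.

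*Proof:* Each test in $J$ removes the zeros of a regular function, so $U$ is affine and open. Adjoin a coordinate $w$ for each product, quotient and test in $J$, with the equation $w=\ell\ell'$, $w\ell'=\ell$ or $w\ell=1$, respectively.

For the last claim, sum over the at most $2^s$ accepting paths and expand each zero branch as $1_{\ell=0}=1-1_{\ell\ne0}$. ∎

### C. Points on Varieties

Varieties are taken over $\bar F$ and may be reducible. The degree is the sum of the degrees of all irreducible components. By Bézout's inequality [15], $s$ quadratic equations and any number of linear ones define a variety of degree at most $2^s$.

We also use Chardin's bound [16]. On an irreducible affine variety $Y$ of dimension $d$, the polynomials of degree at most $T$ span a space of dimension at most $\deg Y\binom{T+d}{d}$.

Call a set $G\subseteq F^D$ *$B$-interpolating* if every function $G\to F$ is given by a polynomial of degree less than $B$ in each variable.

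**Lemma 2.** Let $B\ge2$, let $G_1,\dots,G_n\subseteq F^D$ be $B$-interpolating, and let $Y\subseteq\bar F^{M}\times(\bar F^D)^n$ be a variety. The projection of $Y$ contains at most
$$\deg Y\cdot e^{Dn}B^{\dim Y}$$
points of $G_1\times\dots\times G_n$.

*Proof:* Choose one point of $Y$ above each such point. Polynomials of total degree at most $T=Dn(B-1)$ take arbitrary values on the chosen points. By Chardin's bound, applied to each component, their number is at most $\deg Y\binom{T+d}{d}$, where $d=\dim Y$.

The binomial theorem gives $\binom{T+d}{d}B^{-d}(1-1/B)^T\le1$. Hence $\binom{T+d}{d}\le e^{Dn}B^d$. ∎

## III. Large Fourier Coefficients

Let $\psi(x)=(-1)^{\operatorname{Tr}(x)}$, where the trace is taken to $GF(2)$. For $\Phi:F^a\times F^b\to\{0,1\}$, define
$$\hat\Phi(\mathbf z,\xi)=q^{-b}\sum_{\mathbf v\in F^b}\Phi(\mathbf z,\mathbf v)\psi(\xi\cdot\mathbf v).$$
This section proves the following statement. The later sections use nothing else from it.

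**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $\Phi$ be computed by a tree of cost $s$, let $N=a+b$, and let $0<\theta\le1$. The points $(\mathbf z,\xi)\in F^N$ with $|\hat\Phi(\mathbf z,\xi)|\ge\theta$ lie on a variety $Y$ with
$$\dim Y\le a+\frac{2\log(1/\theta)+C_0(s+N)}{m},\qquad \deg Y\le2^{C_0(s+N)}.$$

### A. Results from Étale Cohomology

For a regular function $g$ on a variety $W$, let $\mathcal E(g)$ be the Artin-Schreier sheaf. It is the anti-invariant summand of the direct image of the constant sheaf under the double cover $w^2+w=g$.

Cohomology is taken over $\bar F$, with coefficients $\mathbb Q_3$ in Facts 1 and 2 and $\mathbb F_3$ in Facts 3 to 5. By universal coefficients, the Euler characteristic of $H_c^*(W,\mathcal E(g))$ is the same for both. A group that is nonzero with $\mathbb Q_3$ coefficients is also nonzero with $\mathbb F_3$ coefficients.

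**Fact 1** (trace formula and Deligne [17, Théorème 3.3.1]). If $W$ and $g$ are defined over $F$, then
$$\Big|\sum_{x\in W(F)}\psi(g(x))\Big|\le\sum_l q^{l/2}\dim H_c^l(W,\mathcal E(g)).$$

**Fact 2** (Katz [18]). A closed subset of $\mathbb A^M$ defined by $p\ge1$ equations of degree at most $d$ has $\sum_l\dim H_c^l\le6\cdot2^p(pd+3)^{M+1}$.

**Fact 3** ([19, Corollaire 4.1.3], [12, Section 2]). Extension by zero along an affine open immersion preserves perverse sheaves. So does the Fourier transform on a vector bundle.

**Fact 4** (Beilinson [20]; Saito [21, Proposition 5.14, Theorems 5.18, 7.6 and 7.13]). A perverse sheaf $P$ on $X=\mathbb P^N$ has a characteristic cycle $CC(P)$. It is a sum, with positive integer coefficients, of irreducible closed conical subsets of $T^*X$ of dimension $N$. Their union is the singular support $SS(P)$. For the sheaf $\mathbb F_3[l]$ on an $l$-dimensional linear subspace, the cycle is the conormal bundle of that subspace. For a general linear subspace $L$ of codimension $j$,
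$$\chi(L,P|_L)=(-1)^j\,\overline{CC(P)}\cdot\overline{T^*_LX},\tag{1}$$
where bars denote closures in the projective completion of $T^*X$.

Formula (1) combines the pull-back and index formulas of [21], as in [14]. They apply because, by a dimension count, a general $L$ meets $SS(P)$ properly and the two closures do not meet at infinity.

**Fact 5** (Sawin [22]). If $P$ is perverse on $X=\mathbb P^N$, $0\le i<N$ and $\mathcal H^{-i}(P)_x\ne0$, then the fiber of $SS(P)$ over $x$ has dimension at least $N-i$.

Indeed, the main theorem of [22] bounds $\dim\mathcal H^{-i}(P)_x$ by the $i$th polar multiplicity of $CC(P)$ at $x$. That multiplicity is zero unless the fiber meets a general $(i+1)$-dimensional subspace of $T_x^*X$ outside the origin.

### B. The Degree of the Exceptional Set

**Lemma 3.** Let $P$ be perverse on $X=\mathbb P^N$. Suppose that $|\chi(L,P|_L)|\le\beta$ for general linear subspaces $L$ of every dimension. For $0\le d<N$, the points $x$ with $\mathcal H^{-i}(P)_x\neq0$ for some $0\le i\le d$ lie on a variety of dimension at most $d$ and degree at most $4N\beta$.

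*Proof:* The projectivization of $CC(P)$ is an effective cycle $Q$ of dimension $N-1$ in $\mathbb P^N\times\check{\mathbb P}^N$. Let $h$ and $\check h$ be the two hyperplane classes, and put
$$\delta_l=Q\cdot h^l\check h^{N-1-l},\qquad 0\le l<N.$$

We first bound these numbers. Choose a linear subspace $L_l$ of dimension $l$ for each $0\le l\le N$. For $l<N$, the part of $\overline{T^*_{L_l}X}$ at infinity is $\mathbb P^l\times\mathbb P^{N-1-l}$. For $l=N$ it is empty. These $N+1$ classes are therefore independent. By the projective bundle formula, they form a basis of the rational Chow group of $N$-cycles on the completion of $T^*X$.

Restriction to infinity shows that the coordinates of $\overline{CC(P)}$ in this basis are $\delta_0,\dots,\delta_{N-1}$ and one more number $\delta_N$. Let $\chi_j$ be the left side of (1), with $\chi_{N+1}=0$. The right side of (1) is linear in the class of the cycle, so we may evaluate it using the sheaves $\mathbb F_3[l]$ on the $L_l$. This gives
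$$\chi_j=\sum_{l\ge j}(-1)^l(l-j+1)\delta_l.$$
Hence $\delta_j=|\chi_j-2\chi_{j+1}+\chi_{j+2}|\le4\beta$ for $j<N$.

Now cut $Q$ by $N-1-d$ general hyperplanes of $\check{\mathbb P}^N$. The result is an effective cycle $Z$ of dimension $d$. By Fact 5, the fiber of the support of $Q$ over each point $x$ in the statement is a projective variety of dimension at least $N-1-d$. It meets the chosen hyperplanes simultaneously, so the projection of $Z$ to $\mathbb P^N$ contains $x$.

If a component $Z'$ of $Z$ has an image of dimension $j$, then that image has degree at most $Z'\cdot h^j\check h^{d-j}$, by the projection formula. All such intersection numbers are nonnegative. The projection of $Z$ thus has degree at most $\sum_{j\le d}\delta_j\le4N\beta$. ∎

### C. Proof of Theorem 1

By Lemma 1, there is a list of at most $4^s$ path domains such that each point with $|\hat\Phi(\mathbf z,\xi)|\ge\theta$ satisfies
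$$\Big|\sum_{\mathbf v:\,(\mathbf z,\mathbf v)\in U(F)}\psi(\xi\cdot\mathbf v)\Big|\ge4^{-s}\theta q^b\tag{2}$$
for some $U$ in the list. Fix one $U$. For an affine subspace $L\subseteq\mathbb A^N$, put
$$W_L=\{(\mathbf z,\mathbf v,\xi):(\mathbf z,\mathbf v)\in U,\ (\mathbf z,\xi)\in L\}.$$
We claim that, with $\mathbb Q_3$ coefficients,
$$\sum_l\dim H_c^l(W_L,\mathcal E(\xi\cdot\mathbf v))\le\beta:=12\cdot6^{3N+2s+2}.\tag{3}$$

By Lemma 1, $W_L$ is defined in at most $2N+s$ variables by equations $f_1,\dots,f_p$ of degree at most 2, where $p\le N+s$. Introduce variables $\mu_1,\dots,\mu_p$ and put
$$g=\xi\cdot\mathbf v+\sum_j\mu_jf_j.$$
This polynomial has degree at most 3 and $M\le3N+2s$ variables.

Over a point outside $W_L$, the function $g$ is a nonconstant affine function of $\mu$, so the compactly supported cohomology of $\mathcal E(g)$ on that fiber vanishes. Therefore
$$H_c^{l+2p}(\mathbb A^M,\mathcal E(g))\cong H_c^l(W_L,\mathcal E(\xi\cdot\mathbf v)).$$
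The left side is a summand of the cohomology of the hypersurface $w^2+w=g$ in $\mathbb A^{M+1}$. Fact 2, applied to this single equation, proves (3).

Let $\rho:U\times\mathbb A^b\to\mathbb A^N$ send $(\mathbf z,\mathbf v,\xi)$ to $(\mathbf z,\xi)$. With $\mathbb F_3$ coefficients, the complex
$$R\rho_!\,\mathcal E(\xi\cdot\mathbf v)[a+2b]$$
is the Fourier transform, in $\mathbf v$, of the extension by zero of $\mathbb F_3[N]$ from $U$. By Fact 3, its extension by zero to $\mathbb P^N$ is a perverse sheaf $P$. By proper base change and (3), $P$ satisfies the hypothesis of Lemma 3.

Suppose that $x=(\mathbf z,\xi)$ satisfies (2). Apply Fact 1 and (3) with $L=\{x\}$. They give an $l\le2b$ such that
$$H_c^l(W_{\{x\}},\mathcal E(\xi\cdot\mathbf v))\ne0,\qquad \beta q^{l/2}\ge4^{-s}\theta q^b.$$
Thus $\mathcal H^{-i}(P)_x\ne0$ for
$$i=a+2b-l\le d:=\Big\lfloor a+\frac2m\log\frac{4^s\beta}{\theta}\Big\rfloor.$$

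If $d\ge N$, take $Y=\mathbb A^N$. Otherwise, Lemma 3 places all these points on a variety of dimension at most $d$ and degree at most $4N\beta$. The union over the at most $4^s$ path domains proves the theorem. ∎

## IV. Lower Bound for Unified Decoding

### A. Tests for Codewords

Call $\Phi:F^a\times F^n\to\{0,1\}$ an *$\eta$-test* if at least half of all supports $\mathcal L$ have a key $\mathbf z$ for which $\Phi(\mathbf z,\cdot)$ accepts

- at least a fraction $q^{-2}$ of $C_{\mathcal L}$, and
- at most a fraction $\eta$ of $F^n$.

**Lemma 4.** Let $q/4\le n\le q$. Let $D\ge1$ and $2\le B\le q$ be integers with $a\le Dn/2$ and $1\le r\le n/(32D)$. Suppose that
$$1/\eta\ \ge\ q^{B^D+3}(128DB)^r.\tag{4}$$
Then every $\eta$-test of cost $s$ satisfies
$$n\log B\le C_1(s+n+rm),$$
where $C_1$ is an absolute constant.

*Proof:* The proof has four steps.

*1) Many dual codewords have large coefficients.* Fix a support $\mathcal L$ and a key $\mathbf z$ as in the definition. Orthogonality of characters gives
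$$\sum_{\deg u<r}\hat\Phi(\mathbf z,u(\mathcal L))=\frac1{|C_{\mathcal L}|}\sum_{\mathbf v\in C_{\mathcal L}}\Phi(\mathbf z,\mathbf v)\ge q^{-2}.$$
Call $u$ *heavy* if $|\hat\Phi(\mathbf z,u(\mathcal L))|\ge q^{-r-3}$. The other terms contribute less than $q^{-3}$, and every term has absolute value at most $\eta$. By (4), there are more than $q^{B^D}(128DB)^r$ heavy polynomials.

*2) Some heavy polynomials satisfy no relation of low degree.* Put $\nu=n/(16D)$, so that $\nu\ge2r$. We choose heavy $u_1,\dots,u_D$ with the following property for each $l\le D$:

> For every nonzero $G\in F[X_1,\dots,X_l]$ of degree less than $B$ in each variable, $G(u_1(x),\dots,u_l(x))$ vanishes for at most $l\nu$ elements $x\in F$.

The property is clear for $l=0$. Suppose that $u_1,\dots,u_{l-1}$ have been chosen, and fix $G$. The polynomial $G(u_1(x),\dots,u_{l-1}(x),X)$ is identically zero in $X$ for at most $(l-1)\nu$ values of $x$. For every other $x$ it has fewer than $B$ roots. Let $R_G\subseteq F^2$ consist of these other $x$, each paired with its roots. Then $|R_G|\le qB$.

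If the choice $u_l=u$ violates the property for $G$, the graph of $u$ contains more than $\nu$ points of $R_G$. It therefore contains at least $(\nu/2)^r$ ordered $r$-tuples of distinct such points. Each tuple determines $u$, so the number of violating $u$ is at most
$$(2qB/\nu)^r\le(128DB)^r.$$
There are fewer than $q^{B^D}$ choices of $G$. By Step 1, a suitable heavy $u_l$ exists.

*3) Many supports lie in one box.* There are at least $(q/e)^n$ supports and at most $q^{Dr}$ tuples $\mathbf u=(u_1,\dots,u_D)$. Hence one tuple is chosen for every support in a set $\mathcal S$ whose density in $F^n$ is at least $\frac12e^{-n}q^{-Dr}$. Fix this tuple.

We partition $F$ as follows. While more than $n/16$ elements remain, Step 2 shows that the $B^D$ monomials of individual degree less than $B$ are independent on their images under $\mathbf u$. Remove $B^D$ elements for which the evaluation matrix is invertible, and make them one part. At the end, make each remaining element a part by itself. The map $\mathbf u$ sends every part injectively onto a $B$-interpolating set.

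Products of parts partition $F^n$ into boxes. A support has distinct entries, so a box containing a support has at most $n/16$ singleton sides. By averaging, some box contains at least
$$\tfrac12e^{-n}q^{-Dr}B^{15Dn/16}\tag{5}$$
members of $\mathcal S$.

*4) The degree bound applies.* The function $\prod_{l=1}^D\Phi(\mathbf z,\mathbf v_l)$ has cost at most $Ds$ and at most $2Dn$ inputs. For $\mathcal L\in\mathcal S$ with key $\mathbf z$, its Fourier coefficient at
$$(\mathbf z,u_1(\mathcal L),\dots,u_D(\mathcal L))$$
has absolute value at least $q^{-D(r+3)}$. By Theorem 1, all these points lie on a variety $Y$ with $\dim Y\le Dn/2+E/m$ and $\deg Y\le2^E$, where
$$E=2D(r+3)m+C_0D(s+2n).$$

Since $B\le2^m$, Lemma 2 bounds (5) by $2^{2E}e^{Dn}B^{Dn/2}$. Thus
$$B^{7Dn/16}\le2e^{n+Dn}q^{Dr}2^{2E}.$$
Taking logarithms and dividing by $D$ proves the lemma. ∎

**Lemma 5.** There are absolute constants $r_1,C_2$ such that the following holds. Let $q/2<n\le q$ and $r\ge r_1$. Let $D$ be a positive integer with $a\le Dn/2$ and $32D\le\min\{\log r,n/r\}$. If there is a $2q^{-t}$-test, or a unified decoder, of cost $s$ and key length $a$, then
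$$n\log r\le C_2D(s+n+rm).\tag{6}$$

*Proof:* For a test, take $B=\lfloor r^{1/(8D)}\rfloor\ge16$. For large $r$ we have $128DB\le4r^{1/8}\log r\le q^{1/4}$, and therefore
$$q^{B^D+3}(128DB)^r\le q^{r^{1/8}+3+r/4}\le q^t/2.$$
Lemma 4 applies. Since $\log B\ge(\log r)/(16D)$, it gives (6).

Now consider a decoder. For each error pattern $\mathbf e$ supported on the first $t$ positions, let $\Phi_{\mathbf e}(\mathbf z,\mathbf v)=1$ if the decoder returns $\mathbf v$ on input $(\mathbf z,\mathbf v+\mathbf e)$. This function has cost at most $s+n$. With a key for $C_{\mathcal L}$, it accepts all of $C_{\mathcal L}$.

For a fixed key, the received word $\mathbf v+\mathbf e$ determines at most one accepted pair $(\mathbf v,\mathbf e)$. The accepted fraction of $F^n$, averaged over the $q^t$ patterns, is thus at most $q^{-t}$. Fix one key for each support. Then some $\mathbf e$ has accepted fraction at most $q^{-t}$ on average over the supports. By Markov's inequality, this $\Phi_{\mathbf e}$ is a $2q^{-t}$-test. ∎

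The generalized syndrome of [1] vanishes exactly on codewords, whichever polynomial $T(x)$ defines it. Consequently (6), with a larger constant, also holds for the syndrome step alone.

### B. The Main Bounds

**Theorem 2.** There is an absolute constant $c>0$ such that, for $2^{m-1}<n\le2^m$ and $1\le n-k\le n/m$, every unified decoder of cost $s$ and key length $a$ satisfies
$$(s+n)(a+n)\ge c\,n^2\log(n-k).$$

*Proof:* Put $D=\lfloor2a/n\rfloor+1$, so that $a+n\ge Dn/2$. If $r<r_1$ or $32D>\log r$, the claim holds for small enough $c$. Otherwise $32D\le\log r\le m\le n/r$, and Lemma 5 gives $n\log r\le C_2D(s+2n)$. ∎

**Theorem 3.** For every $\kappa\ge1$ there are $c>0$ and $r_0$ such that the following holds. Let $2^{m-1}<n\le2^m$ and $\min\{k,n-k\}\ge r_0$. Every unified decoder with key length at most $\kappa n$ has cost
$$s\ge c\,n\log\min\{k,n-k\}.$$

*Proof:* Put $D_0=\lceil2\kappa\rceil$ and $\epsilon=1/(D_0\max\{32,4C_2\})$.

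Suppose first that $r\le\epsilon n$. Either $rm\le n$, or $r>n/m$, in which case $m\le2\log r$ for large $r_0$. In both cases $rm\le n+2\epsilon n\log r$. Lemma 5 gives
$$n\log r\le C_2D_0(s+2n)+\tfrac12n\log r,$$
which proves the claim for large $r_0$.

Suppose next that $r>\epsilon n$, so that $t\ge\epsilon n/3$. The decoder now has enough outputs for a direct degree argument in the manner of [4], [5]. Put
$$D=\lceil6\kappa/\epsilon\rceil,\qquad B=\lfloor\min\{k,t\}^{1/D}\rfloor,\qquad f_l(x)=x^{B^{l-1}}\quad(1\le l\le D).$$
For large $r_0$ we have $B\ge2$ and $\deg f_l<k$. The key length $a$ is at most $Dt/2$.

Fix $\alpha_t,\dots,\alpha_{n-1}$, and let $(\alpha_0,\dots,\alpha_{t-1})$ run through the orderings of a set $S$ of $t$ further elements. Take $\mathbf w=\mathbf 1$ and run the decoder on the $D$ fixed words
$$(0,\dots,0,f_l(\alpha_t),\dots,f_l(\alpha_{n-1})).$$
This is a tree of cost at most $Ds$ that maps the key to all values $f_l(\alpha_i)$ with $i<t$. By Lemma 1 and Bézout's inequality, the outputs along each of its at most $2^{Ds}$ paths lie in the projection of a variety of dimension at most $a$ and degree at most $2^{Ds}$.

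The monomials in $f_1,\dots,f_D$ of individual degree less than $B$ are $1,x,\dots,x^{B^D-1}$. Hence $(f_1,\dots,f_D)$ maps any $B^D$ elements injectively onto a $B$-interpolating set.

Choose $t$ independent random subsets of $S$ of size $B^D$. On average their product contains $t!\,(B^D/t)^t\ge e^{-t}B^{Dt}$ orderings of $S$. Applying Lemma 2 to each path gives
$$e^{-t}B^{Dt}\le4^{Ds}e^{Dt}B^{Dt/2}.$$
Thus $4s\ge t(\log B-6)$, and the claim follows for large $r_0$. ∎

### C. Matching Upper Bounds

Standard algorithms match Theorem 3 when $k\ge n/2$.

**Lemma 6.** For $r\ge2$, there is a unified decoder with key $(\mathcal L,\mathbf y)$ and cost $O(n\log r)$.

*Proof:* Polynomials of degree $d=O(q)$ can be multiplied at cost $O(d)$ by splitting them into a bounded number of pieces and interpolating at fixed points. The algorithms of [23, Chapters 9–11] then cost $O(d)$ for division. They cost $O(d\log d)$ for evaluation at $d$ input points, for adding $d$ simple fractions, and for the fast Euclidean algorithm, including its zero tests.

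The generalized syndrome of $\mathbf v$ is the polynomial part of $T(x)\sum_iv_iy_i/(x-\alpha_i)$, where $\deg T=r$. Computing it in blocks of $r$ positions costs $O(n\log r)$. The key equation costs $O(r\log r)$. The root search and Forney's formula require three polynomials of degree at most $r$ to be evaluated on $\mathcal L$, again at cost $O(n\log r)$. ∎

The algorithm of [1] also becomes a unified decoder in our sense once it determines its permutation from $\mathcal L$. In the notation of [1], the subspace polynomials satisfy
$$s_{\tau+1}(x)=s_\tau(x)\big(s_\tau(x)+s_\tau(v_\tau)\big).$$
All values $s_\tau(\alpha_i)$ for one $i$ therefore take $O(m)$ operations. One test for each $\tau$, in decreasing order, then reveals the coordinates of $\alpha_i$ in the basis $v_0,\dots,v_{m-1}$.

The total is $O(n\log n+r\log^2r)$ operations, including additions. Fix $\gamma>0$ and let $n^\gamma\le r\le n/\log n$. By Theorem 3, no unified decoder with a key of $O(n)$ elements improves on this by more than a constant factor, whether or not linear operations are charged.

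## V. Binary Alternant Codes

A decoder for $\mathcal A_k(\mathcal L,\mathbf y)$ needs to handle only binary received words, so the preceding theorems do not apply to it. However, the parity checks are also linear in $\mathbf y$, and the Fourier transform can be taken in that variable. For this reason we assume that $\mathbf y$ is supplied without preprocessing.

**Theorem 4.** For every $\kappa\ge1$ there are $c>0$ and $r_0$ such that the following holds for $2^{m-1}<n\le2^m$ and $r_0\le r\le n/m$. Suppose that one tree of cost $s$ corrects $t$ errors in every code $\mathcal A_k(\mathcal L,\mathbf y)$. Its inputs are the binary received word, the vector $\mathbf y$, and a key of at most $\kappa n$ elements that depends only on $\mathcal L$. Then
$$s\ge c\,n\log\min\{r,n/r\}.$$
If the tree returns a codeword or "failure" on every binary received word, then $s\ge c\,n\log r$.

*Proof:* For $q\ge4$, at least a fraction $1/(4k')\ge q^{-2}$ of the words in a GRS code of dimension $k'\ge3$ have no zero entry. To see this, count the nonzero multiples of the monic irreducible polynomials of degree $k'-1$. There are at least $q^{k'-1}/(2k')$ such monic polynomials.

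We run the decoder only on the received word $\mathbf 1$. For the second claim, accept $\mathbf y$ if it has no zero entry and the decoder returns $\mathbf 1$. This costs at most $s+2n$ and accepts exactly the words of $C_{\mathcal L}$ with no zero entry. It is a $2q^{-t}$-test, and Lemma 5 with $D=\lceil2\kappa\rceil$ proves the claim.

For the first claim, let $I$ range over the sets of $t$ positions, and let $\mathbf c_I$ be the binary word that is zero exactly on $I$. The events that the decoder returns $\mathbf c_I$ are disjoint. By averaging, we can fix $I$ and nonzero multipliers on $I$ so that this event has probability at most $1/\binom nt$. The probability is over a random support and random nonzero multipliers $\mathbf y'$ outside $I$.

Accept $\mathbf y'\in F^{n-t}$ if it has no zero entry and the decoder returns $\mathbf c_I$. Let $\mathcal L'$ be the restriction of $\mathcal L$ to the positions outside $I$. If $\mathbf y'\in C_{\mathcal L'}$ has no zero entry, then $\mathbf c_I$ is a codeword at distance $t$ from $\mathbf 1$, so $\mathbf y'$ is accepted.

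By Markov's inequality, at least half of the supports $\mathcal L'$ extend to an $\mathcal L$ whose key accepts at most a fraction $\eta=2/\binom nt$ of $F^{n-t}$. We have obtained an $\eta$-test of length $n-t$, redundancy $r$ and cost at most $s+2n$.

Take $D=\lceil4\kappa\rceil$ and $B=\lfloor\min\{r,n/r\}^{1/(8D)}\rfloor$. Both $r$ and $n/r\ge m$ are large when $r_0$ is large. Then $128DB\le(n/r)^{1/4}$ and $m\le\log r\cdot\log(n/r)$. It follows that $q^{B^D+3}\le(n/r)^{r/5}$, and so
$$q^{B^D+3}(128DB)^r\le(n/r)^{9r/20}\le\tfrac12\binom nt.$$
Lemma 4 applies at length $n-t$. Since $rm\le n$, it gives $n\log B=O(s+n)$. ∎

## VI. Conclusion

For $n>2^{m-1}$, rate at least $1/2$ and redundancy above a constant, unified algebraic decoding of GRS codes with keys of $O(n)$ elements has optimal cost $\Theta(n\log(n-k))$. A faster FFT cannot lower this cost, because the lower bound already treats fixed linear maps as free. An improvement must use a longer key, key-dependent addressing or wiring, or operations other than field arithmetic. The bounds are asymptotic and give no useful estimate at lengths such as $8192$.

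Three issues remain open. We do not know whether $\Omega(n\log(n-k))$ holds for longer keys, or whether the factor $\log\min\{r,n/r\}$ in Theorem 4 can always be replaced by $\log r$. The proof also does not cover decoders designed only for Goppa codes, whose multipliers cannot be varied freely.
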